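# How Many Facts on the Ground Can a Sanitizer Publish?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chawla, Dwork, McSherry, Smith and Wee asked two things of a sanitized database. It should not let an adversary *isolate* a respondent, and it should report "facts on the ground", the chance deviations of the actual population from the distribution that generated it. We determine how far these goals are compatible, optimizing over all sanitizers.

Let $n$ records be uniform on the sphere or the Boolean cube in dimension $d$, with $d^{\ell-1}\ll n\ll d^{\ell}$ for an integer $\ell\ge2$. Suppose the adversary knows every record but its target, and the isolation parameter is $c\ge 2.17$. Then the fraction of the sampling variance of order-$k$ statistics that can be published is asymptotically $1$ for $k\le\ell$, and exactly $(1-c^{-2})^{2k}$ for $k>\ell$. Independent perturbation, together with noisy low-order moments, approaches all of these values at once.

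When the adversary has no auxiliary information, one can do strictly better on the sphere. For large crowds we again find the exact optimum. It is approached by mixing records linearly within small random groups.

## 1 Introduction

A census bureau can protect its respondents perfectly by discarding their answers and publishing a fresh sample from the underlying distribution. Chawla et al. [7] turned this down. A planner needs to know about the people who are actually there, including any statistically insignificant excess of one kind of person. They proposed instead to publish perturbed points or histograms, and they defined a privacy breach geometrically, as the production of a point much closer to one record than to the surrounding crowd.

This raises a question that appears not to have been posed. *How much of the difference between the sample and the distribution can be published, by any method, before someone can be isolated?* The difference is of order $\sqrt n$ for a typical count, so the answer lies in the constant in front of $\sqrt n$. Three lines of earlier work bear on it.

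- The isolation literature [7, 8] proves that particular sanitizers are private and support tasks such as clustering. It gives no limit on the accuracy of a general sanitizer.

- Reconstruction attacks began with Dinur and Nissim [10]. Publishing $k$-way contingency tables with error $o(\sqrt n)$ reveals a sensitive attribute when $n$ is below $d^{k-1}$, up to logarithmic factors [16, 9, 15]. These attacks do not determine the constant. They also give the adversary all the other attributes of every respondent, so that it can isolate before seeing any release.

- Fingerprinting and tracing [5, 12] limit the accuracy of differential privacy. They test whether a known person is present. That can be possible when isolation is not, and we will see that the two optima differ.

### 1.1 Our Approach

- **Privacy.** We use the isolation criterion of [7] and two of the adversaries considered there. One has no auxiliary information. The other knows all records but one. Both are computationally unbounded.
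- **Utility.** We split the sampling fluctuation by order of interaction and measure how much of each order the release explains.
- **Arbitrary releases.** Our impossibility results assume nothing about the form of the output. They cover synthetic points, histograms, tables and any combination of these.

## 2 What Is a "Fact on the Ground"?

Let $\Omega$ be the unit sphere in $\mathbb R^d$ or the cube $\{\pm d^{-1/2}\}^d$, with uniform distribution $\mathcal D$. The real database $X=(x_1,\dots,x_n)$ consists of independent samples from $\mathcal D$. A *sanitizer* is any randomized map from $X$ to a release $Z$. Throughout, $d\to\infty$, and for a fixed integer $\ell\ge2$,
$$n/d^{\ell-1}\to\infty,\qquad n/d^{\ell}\to0 .$$

The *statistics of order $k\ge1$* are the spherical harmonics of degree $k$ on the sphere, and the linear combinations of products of $k$ distinct coordinates on the cube. On the cube, the statistics of order at most $k$ carry the same information as the $k$-way contingency tables.

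Let $f_1,\dots,f_{N_k}$ be an orthonormal basis of the order-$k$ statistics in $L^2(\mathcal D)$, where $N_k=\Theta(d^k)$. Put
$$\Phi_k(x)=N_k^{-1/2}\big(f_1(x),\dots,f_{N_k}(x)\big),\qquad S_k=\sum_{i=1}^n\Phi_k(x_i).$$
Then $\|\Phi_k(x)\|=1$, $\mathbb ES_k=0$ and $\mathbb E\|S_k\|^2=n$. The vector $S_k$ is pure sampling fluctuation.

**Definition 1.** The *order-$k$ utility* of a sanitizer is
$$U_k=1-\frac1n\,\mathbb E\big\|S_k-\mathbb E[S_k\mid Z]\big\|^2=\frac1n\,\mathbb E\big\|\mathbb E[S_k\mid Z]\big\|^2 .$$

A fresh sample has $U_k=0$, and the real database has $U_k=1$.

These numbers govern every symmetric workload. Let $f$ be a random query whose law is invariant under the symmetries of $\Omega$, such as a multiple of the indicator of a random ball. Let $w_k$ be the expected squared norm of its order-$k$ component, normalized so that $\sum_{k\ge1}w_k=1$. By Schur's lemma, the best estimate of $\sum_if(x_i)$ from $Z$ has mean squared error $n(1-\sum_kw_kU_k)$.

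## 3 Requirements for the Sanitizer

Fix an isolation parameter $c>1$, and let the crowd size $t$ satisfy $2\le t\le n/2$. Following [7], a point $q\in\mathbb R^d$ *isolates* $x_i$ if the closed ball $B(q,c\|q-x_i\|)$ contains fewer than $t$ records.

**Definition 2.** A sanitizer is *private* if every adversary given $Z$ isolates some record with probability $d^{-\omega(1)}$. It is *strongly private* if, uniformly in $i$, every adversary given $Z$ and $(x_j)_{j\ne i}$ isolates $x_i$ with probability $d^{-\omega(1)}$.

Strong privacy implies privacy by a union bound. Our sanitizers achieve probability $2^{-\Omega(d)}$, as do the privacy theorems of [7]. Without the release, both adversaries succeed with exponentially small probability, so no comparison with a simulator is needed.

The criterion has a convenient linear form. Write
$$r=1-c^{-2}.$$
As $q$ ranges over $\mathbb R^d$, the vector $v=2q/(1+\|q\|^2)$ ranges over the closed unit ball, and $\|q-x\|^2=(1+\|q\|^2)(1-\langle v,x\rangle)$ for $x\in\Omega$. Let $u_j=\langle v,x_j\rangle$, and let $u_{(t)}$ be the $t$-th largest of these numbers. Then $q$ isolates $x_i$ exactly when
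$$u_{(t)}<c^2(u_i-r).\tag{1}$$
We therefore let adversaries output $v$.

## 4 Two Classes of Sanitizers

Each of our sanitizers publishes points $y_1,\dots,y_n$, together with the *noisy moments*
$$S_k+\mathcal N(0,\sigma^2I)\quad(1\le k\le\ell),\qquad \sigma^2=(n/d^{\ell+1})^{1/2}.$$
The release has polynomial size.

### 4.1 Mixing Sanitizers

These are defined on the sphere, and are a form of matrix masking [11]. Fix a symmetric $m\times m$ matrix $H$ with $0\preceq H\preceq I$. Rescale each record by an independent random length to obtain $g_i\sim\mathcal N(0,I/d)$. Split the records at random into groups of size $m$. Within a group, publish
$$y_i=\sum_jH_{ij}\,g_j+\sum_j\big((H-H^2)^{1/2}\big)_{ij}\,\xi_j ,$$
where the $\xi_j\sim\mathcal N(0,I/d)$ are independent. Each leftover record forms its own group, with $y_i=0$.

When every entry of $H$ is $1/m$, the published points are the group averages.

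### 4.2 Independent Perturbation

Fix $\rho\in(0,1)$. On the sphere, take $m=1$ and $H=(\rho^2)$ above. Up to scaling, this is essentially the Gaussian sanitizer of [7] with a fixed radius in place of the data-dependent one.

On the cube, flip each sign independently with probability $(1-\rho)/2$ to get $\tilde x_i$, as in randomized response [23], and publish $y_i=\rho\tilde x_i$.

## 5 Summary of Results

### 5.1 All but One Record in the Clear

**Theorem 1.** *Let $\Omega$ be the sphere or the cube.*

*(a) If $c\ge2.17$, every strongly private sanitizer satisfies*
$$\limsup U_k\le(1-c^{-2})^{2k}\qquad\text{for every }k>\ell .$$

*(b) For every $c>1$ and $0<\rho<1-c^{-2}$, independent perturbation with noisy moments is strongly private. It has $U_k\to1$ for $k\le\ell$, and $\liminf U_k\ge\rho^{2k}$ for $k>\ell$.*

Thus one family of sanitizers is optimal for every order and every crowd size. The range of $c$ includes the value $c=4$ for which [7] studies this adversary.

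### 5.2 No Auxiliary Information

Let $\Omega$ be the sphere, and fix weights $w_k\ge0$ with sum $1$. Define $V(c,t)$ by
$$\sup_{\text{private sanitizers}}\ \limsup_{d\to\infty}\ \sum_kw_kU_k=\sum_{k\le\ell}w_k+V(c,t).$$
Put $\kappa(u)=\sum_{k>\ell}w_ku^k$ and
$$\Lambda(s)=\sup\Big\{\frac1m\sum_{i,j=1}^m\kappa(H_{ij})\ :\ m\ge1,\ \ 0\preceq H\preceq I_m,\ \ \max_iH_{ii}\le s\Big\}.$$
For fixed $t$, let $a\in(r,1)$ solve
$$a^2+(t-1)c^4(a-r)^2=1.\tag{2}$$
If $t\to\infty$ with $d$, however slowly, put $a=r$.

**Theorem 2.** *We have $\Lambda(r^2)\le V(c,t)\le\Lambda(a^2)$. In particular, if $t\to\infty$ then $V(c,t)=\Lambda(r^2)$, and mixing sanitizers with noisy moments come arbitrarily close to the optimum.*

**Corollary 3.** *Suppose $\kappa\ne0$.*

1. *$V(c,t)\ge\kappa(r^2)+\kappa(\min\{r^2,1-r^2\})$. This strictly exceeds the corresponding value $\kappa(r^2)$ in Theorem 1.*
2. *If $t\to\infty$ and $r^2=1/m$ for an integer $m$, then $V(c,t)=m\kappa(1/m)$.*
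3. *For fixed $t$, $V(c,t)\to t\kappa(1/t)$ as $c\downarrow1$. Averages of random groups of size $t$, with noisy moments, attain this limit.*
4. *As $c\to\infty$, $\kappa(1)-V(c,t)=(1+O(1/c))(\kappa(1)-\kappa(r^2))$.*

So averaging over crowds is optimal when the privacy requirement is strictest, and independent noise is optimal to first order when it is weakest.

### 5.3 Comparison with Reconstruction and Differential Privacy

The adversaries behind Theorems 1 and 2 succeed with inverse-polynomial probability. When utility is nearly perfect, the breach is much worse.

**Proposition 4.** *Let $k>\ell$. For any sanitizer on either space, let $X'$ be a sample from the posterior distribution of $X$ given $Z$. Then*
$$\frac1n\sum_i\mathbb E\max_j|\langle x_i,x_j'\rangle|\ge U_k-o(1).$$
*For odd $k$, the absolute value may be replaced by the positive part.*

In particular, $(\ell+1)$-way contingency tables with root-mean-square error $o(\sqrt n)$ reveal almost all records to within distance $o(1)$. No auxiliary information is needed. For even $\ell+1$, this guarantee is up to the sign of each record.

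**Remark 1:** Under $(\varepsilon,\delta)$-differential privacy, with constant $\varepsilon$ and $\delta=o(1/n)$, the standard tracing argument gives $U_k\to0$ for all $k\ge\ell$ (Appendix D). Isolation privacy therefore permits exactly one more order to be published in full.

## 6 Recent Related Work

It is known that a privacy budget of $o(d)$ suffices to prevent reconstruction [3, 2], and our analysis of the noisy moments uses that idea. Cairney-Leeming, Bombari and Mondelli [6] show that this scale is sharp by attacking output-perturbed regression. Their attack concerns one mechanism and locates the order of its budget. Theorems 1 and 2 concern all mechanisms and determine the limiting utility.

The scale $d^{k-1}$ is also the information-theoretic threshold for decomposing a random order-$k$ tensor; see [21] for recent algorithms. Our adversary is not given a tensor. It must work from an arbitrary release that is merely correlated with one.

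Boedihardjo, Strohmer and Vershynin [4] use group averaging to construct anonymous synthetic data. A similar staircase of polynomial degrees appears in kernel regression [13].

Among our techniques, the separation of large and small inner products is standard in random matrix theory [1]. The projections in Appendix C are motivated by the Dovbysh–Sudakov representation [20], and are constructed by an energy increment as in [18]. Lemma 8 uses polynomial approximation of spectral functions, in the manner of [19].

## 7 A Proof Sketch

We outline the upper bounds here. Complete proofs are in the appendices.

A *replica* is a sample from the posterior of $X$ given $Z$. Replicas are drawn independently of each other and of $X$, given $Z$. Whatever the sanitizer does, each replica is distributed as $\mathcal D^n$, and $X$ and its replicas are exchangeable. For a replica $X'$,
$$nU_k=\mathbb E\langle S_k(X),S_k(X')\rangle .$$

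The first step shows that, for $k>\ell$, only pairs $(x_i,x_j')$ with inner product bounded away from zero contribute. Thus high-order utility can come only from information about individual records.

The second step extracts that information. We project $x_i$ onto the span of a bounded number of replica records, chosen so that further records add almost nothing. We call the projection the *shadow* of $x_i$. The utility is bounded by a function of the Gram matrix of the shadows.

Finally, an adversary can sample replicas and guess the right span. So the shadows are short, which is the diagonal constraint in $\Lambda$. An adversary who knows the other records can also exploit overlaps between shadows. For $c\ge2.17$, overlaps then cost at least as much as they gain.

## 8 Summary and Future Work

For these distributions, low-order facts on the ground can be published almost exactly. Against an adversary who knows the other records, and for $c\ge2.17$, no method reports the remaining orders better than independent perturbation.

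We have not determined the optimum in the windows $n=\Theta(d^\ell)$, under strong privacy for $c<2.17$, or without auxiliary information for general fixed $c$ and $t$. Our adversaries sample from the posterior, so it also remains open whether more can be published against efficient adversaries.

## A Typical Databases

Constants written $C$ or $O(\cdot)$ may depend on $c,\ell,k,\kappa$, but never on the small parameters $\gamma$ and $\eta$. Terms $o(1)$ refer to $d\to\infty$ with those parameters fixed. For a matrix $M$, let $M^\eta$ be obtained by zeroing all entries of absolute value at most $\eta$.

Call $X$ *typical* if it has the following two properties.

- **(T1)** The Gram matrix of any set of at most $3d^{4/5}$ records is within $d^{-1/20}$ of the identity in operator norm.
- **(T2)** Every halfspace $B=\{x:\langle x,y\rangle>z\}$ with $y\in\Omega$ and $z\ge0$ satisfies
$$\big|\#\{i:x_i\in B\}-n\mathcal D(B)\big|\le C\big(\sqrt{nd}\,\mathcal D(B)^{1/4}+d\log n\big).$$

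**Lemma 5.** *$X$ is typical with probability $1-\exp(-d^{\Omega(1)})$.*

*Proof.* For $m$ fixed records, the singular values of the matrix having them as columns lie in $1\pm(C\sqrt m+\lambda)/\sqrt d$, except with probability $2e^{-\Omega(\lambda^2)}$ [22, Theorem 5.58]. Take $\lambda=d^{0.42}$. A union bound over the $e^{O(d^{0.8}\log n)}$ sets gives (T1).

For (T2) we use the following result [17, 14]. Consider a class of VC dimension $\nu$, and let $p\le1/2$ and $\varepsilon,\beta<1$. If
$$n\ge C\varepsilon^{-2}p^{-1}\big(\nu\log(1/p)+\log(1/\beta)\big),$$
then with probability $1-\beta$, every set of measure at most $p$ has its count within $\varepsilon pn$ of its mean.

Let $p_0=C'd\log n/n$, with $C'$ large. If $p_0>1/2$, then (T2) is trivial. Otherwise apply the result with $\nu=d+1$ and $\beta=e^{-d}$ to each dyadic $p\in[p_0,1/2]$. The error is $O(\sqrt{ndp\log(1/p)})$. For a given $B$, use the least such $p$ that is at least $\mathcal D(B)$. □

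Put $\theta=d^{-2/5}$. Let $X$ be typical, $\|v\|\le1$ and $u_i=\langle v,x_i\rangle$. Then
$$\#\{i:|u_i|>\theta\}\le2\theta^{-2},\qquad\sum_{i:\,|u_i|>\theta}u_i^2\le1+d^{-1/20}.\tag{3}$$
Indeed, (T1) bounds the sum of any $3\theta^{-2}$ or fewer of the $u_i^2$ by $1+d^{-1/20}$.

**Lemma 6.** *Let $k>\ell$ and $\eta\in(0,1)$. For a replica $X'$, put $G_{ij}=\langle x_i,x_j'\rangle$. Then*
$$U_k=\frac1n\,\mathbb E\sum_{i,j}(G^\eta_{ij})^k+O(\eta)+o(1).$$

*Proof.* We have $\langle\Phi_k(x),\Phi_k(y)\rangle=P_k(\langle x,y\rangle)$, where $P_k$ is the normalized Gegenbauer or Krawtchouk polynomial. These satisfy $P_0=1$, $P_1=u$ and, respectively,
$$(k+d-2)P_{k+1}=(2k+d-2)uP_k-kP_{k-1},\qquad(d-k)P_{k+1}=duP_k-kP_{k-1}.$$
By induction, coefficient by coefficient,
$$P_k(u)=(1+O(1/d))u^k+\sum_{1\le j\le k/2}O(d^{-j})\,u^{k-2j}.\tag{4}$$

Conditional independence gives $nU_k=\mathbb E\sum_{i,j}P_k(G_{ij})$, and atypical $X$ contribute $o(1)$. It therefore suffices to prove that, uniformly over typical $X$ and all $y\in\Omega$, with $u_i=\langle x_i,y\rangle$,
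$$\sum_iP_k(u_i)=\sum_{|u_i|>\eta}u_i^k+O(\eta)+o(1).\tag{5}$$

Let $\varphi(u)$ be $P_k$ evaluated at the point of $[-\theta,\theta]$ nearest to $u$. Then
$$\varphi(u)-\varphi(0)=\int_0^\theta\big(P_k'(z)\mathbf 1_{u>z}-P_k'(-z)\mathbf 1_{-u>z}\big)\,dz .$$
On both spaces, $\mathcal D\{x:\langle x,y\rangle>z\}\le e^{-dz^2/2}$. By (T2) and (4), the sum $\sum_i\varphi(u_i)$ differs from $n\,\mathbb E_x\varphi(\langle x,y\rangle)$ by at most
$$C\int_0^\theta(z+d^{-1/2})^{k-1}\big(\sqrt{nd}\,e^{-dz^2/8}+d\log n\big)dz=O\Big(\sqrt{n/d^{k-1}}+\theta^kd\log n\Big).$$
This is $o(1)$, because $k-1\ge\ell$ and $k\ge3$. Also $\mathbb E_xP_k(\langle x,y\rangle)=0$, so $n\,\mathbb E_x\varphi(\langle x,y\rangle)=O(ne^{-d\theta^2/2})=o(1)$. Hence $\sum_i\varphi(u_i)=o(1)$.

It remains to correct the terms with $|u_i|>\theta$, using (3) and (4).

- Their $\varphi$-values total $O(\theta^{k-2})=o(1)$.
- Those with $\theta<|u_i|\le\eta$ have $|P_k(u_i)|\le C\eta u_i^2$, and so total $O(\eta)$.
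- At most $2/\eta^2$ terms remain, and each has $P_k(u_i)=u_i^k+O(1/d)$.

This proves (5). □

*Proof of Proposition 4.* When $X'$ is typical, (3) gives
$$\sum_j(G^\eta_{ij})^k\le(1+o(1))\max_j|G_{ij}|.$$
For odd $k$, the negative terms may first be discarded. Apply Lemma 6 and let $\eta\to0$. □

## B Analysis of the Sanitizers

We prove Theorem 1(b) and the lower bound in Theorem 2. We may condition on the partition into groups. For the cube, read $m=1$ and $H=(\rho^2)$.

### B.1 Utility

For $k\le\ell$, the noisy moment has expected squared error $\sigma^2N_k=O(\sqrt{nd^{\ell-1}})=o(n)$. Hence $U_k\to1$. For $k>\ell$ we claim that
$$\liminf U_k\ge\frac1m\sum_{i,j}H_{ij}^k.\tag{6}$$
On the cube this follows from $\mathbb E[\Phi_k(x_i)\mid\tilde x_i]=\rho^k\Phi_k(\tilde x_i)$.

On the sphere, extend $\Phi_k$ homogeneously of degree $k$ to $\mathbb R^d$, and estimate $S_k$ by $\sum_i\Phi_k(y_i)$. The errors of different groups are independent and centered. Within a group, the following limits hold in every $L^p$ with $p<\infty$:
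$$\langle x_i,x_j\rangle\to\mathbf 1_{i=j},\qquad\langle x_i,y_j\rangle\to H_{ij},\qquad\langle y_i,y_j\rangle\to H_{ij}.$$
By (4), the expected squared error of a group tends to $m-2\sum H_{ij}^k+\sum H_{ij}^k$. This gives (6).

### B.2 Privacy

Fix $\varepsilon>0$ and $i$. Let $v$, with $\|v\|\le1$, be computed from the release and from all records outside the group of $i$. We claim that
$$\Pr\big[|\langle v,x_i-y_i\rangle|>\varepsilon\big]\le2^{-\Omega(d)}.\tag{7}$$

First modify the experiment by omitting the group of $i$ from the noisy moments. On the sphere, a covariance calculation shows that $g_i-y_i$ is independent of all the published points. It is therefore independent of $v$, and its law is $\mathcal N(0,(1-H_{ii})I/d)$. Also $\|g_i-x_i\|\le\varepsilon/2$, except with probability $2^{-\Omega(d)}$. On the cube, given the adversary's view, the coordinates of $x_i-y_i$ are independent, centered, and of size at most $2/\sqrt d$. In both cases (7) holds in the modified experiment.

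Restoring the group shifts the mean of the noisy moments by a vector of length at most $m\sqrt\ell$. The likelihood ratio of the true experiment to the modified one thus has second moment at most $\exp(m^2\ell/\sigma^2)=e^{o(d)}$. Cauchy–Schwarz now gives (7).

Except with probability $2^{-\Omega(d)}$, we also have $\|y_i\|\le\sqrt{H_{ii}}+\varepsilon$, and the data matrix has squared operator norm $O(n/d)$ [22, Theorem 5.39]. The latter implies that fewer than $n/2$ of the $u_j$ are below $-\varepsilon$. Hence
$$u_i\le\sqrt{H_{ii}}+2\varepsilon,\qquad u_{(t)}\ge-\varepsilon .$$
If $\max_iH_{ii}<r^2$ and $\varepsilon$ is small, these inequalities exclude (1).

For $m=1$ this is strong privacy, and Theorem 1(b) follows. For general $m$, a union bound over $i$ gives privacy. Apply this to $\lambda H$, where $H$ is feasible for $\Lambda(r^2)$, and let $\lambda\uparrow1$. Together with (6), this proves $V(c,t)\ge\Lambda(r^2)$. □

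## C Upper Bounds for Arbitrary Sanitizers

It suffices to treat polynomial $\kappa$. Indeed, dropping the orders above $K$ changes the utility by at most $\sum_{k>K}w_k$. It does not increase $\Lambda$, since $\sum_{i,j}H_{ij}^k\ge0$ by the Schur product theorem.

Put $F(M)=\sum_{i,j}\kappa(M_{ij})$, and let $\|M\|_3$ denote the entrywise $\ell_3$ norm. All terms of $\kappa$ have degree at least three. So for matrices with entries in $[-3,3]$, Hölder's inequality gives
$$|F(M)-F(M')|\le C(\|M\|_3+\|M'\|_3)^2\,\|M-M'\|_3.\tag{8}$$

Call a symmetric matrix *$(L,b)$-bounded* if all its principal submatrices of order at most $L$ have spectrum in $[0,b]$. Suppose that $A$ is such a matrix, $b\le3$, and $L\ge9/\eta^2+2$. Any $L-1$ entries of a row have squares summing to at most $9$. Consequently,
$$\text{each row of }A^\eta\text{ has squared norm at most }9\text{ and at most }9/\eta^2\text{ nonzero entries.}\tag{9}$$

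We state three lemmas, deduce the theorems, and then prove the lemmas. Let $Y^1,Y^2,\dots$ be replicas.

**Lemma 7 (Guessing).** *Fix $R$ and $\gamma>0$. Each of the following holds with probability $1-o(1)$, simultaneously for all $i$.*

*(a) If the sanitizer is strongly private, the projection of $x_i$ onto the span of any $R$ vectors from $Y^1,\dots,Y^R$ and $(x_j)_{j\ne i}$ has length at most $r+\gamma$.*

*(b) If the sanitizer is private, the projection of $x_i$ onto the span of any $R$ vectors from $Y^1,\dots,Y^R$ has length at most $a+\gamma$.*

**Lemma 8 (Local to global).** *Fix $\gamma\in(0,1)$ and $b\in[1,3]$. For every sufficiently small $\eta>0$ there is an $L\ge9/\eta^2+2$ with the following property. For every $m$ and every $(L,b)$-bounded $m\times m$ matrix $A$, some symmetric $\bar A$ with spectrum in $[0,b]$ satisfies $\|A^\eta-\bar A\|_3^3\le\gamma m$.*

**Lemma 9 (Shadows).** *Fix $\gamma\in(0,1/2]$. Choose $\eta\le\gamma$ and $L$ as in Lemma 8, valid for both $b=3$ and $b=1+\gamma$. Put $\delta=\min\{\eta/2,\gamma/(4\sqrt L)\}$. There is a constant $R_0$ such that, for every sanitizer and all large $d$, one can define:*

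- *a random set of good indices, which is empty unless $X$ is typical;*
- *for each good $i$, a set $T_i$ of at most $R_0$ records of $Y^1,\dots,Y^{R_0}$.*

*Let $h_i$ be the projection of $x_i$ onto the span of $T_i$ for good $i$, and let $h_i=0$ otherwise. Put $A_{ij}=\langle h_i,h_j\rangle$. Then:*

*(a) If $J$ is a set of at most $L$ good indices and $\Pi$ projects onto the span of $\bigcup_{j\in J}T_j$, then $\|\Pi x_j-h_j\|\le\delta$ for all $j\in J$.*

*(b) $A$ is $(L,1+\gamma)$-bounded.*

*(c) $\sum_{k>\ell}w_kU_k\le\frac1n\mathbb EF(A^\eta)+O(\gamma^{1/3})+o(1)$.*

By (9), we always have $|F(A^\eta)|=O(n)$. Events of probability $o(1)$ may therefore be ignored when using (c).

### C.1 Proof of Theorem 1(a)

Take $\kappa(u)=u^k$, and take $\gamma$ small enough that $s=(r+\gamma)^2<1$. Since $c\ge2.17$, we have $s\ge(\sqrt5-1)/2$, that is,
$$s^2+s\ge1.$$
Assume the conclusion of Lemma 7(a) with $R=L(R_0+1)$.

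Fix a good $i$, and let $J=\{i\}\cup\{j:|A_{ij}|>\eta\}$. This is a set of at most $L$ good indices. With $\Pi$ as in Lemma 9(a), put
$$H_{jj'}=\langle\Pi x_j,\Pi x_{j'}\rangle\quad(j,j'\in J),\qquad z=H_{ii},\qquad\beta=\sum_{j\in J\setminus\{i\}}H_{ij}^2.$$
We bound $z^2+\beta$, the squared norm of row $i$. By (T1), $0\preceq H\preceq(1+o(1))I$, and so
$$z^2+\beta\le z+o(1).\tag{10}$$

The vector
$$v=\Pi x_i-(I-\Pi)\sum_{j\in J\setminus\{i\}}H_{ij}x_j$$
lies in a span covered by Lemma 7(a). Hence $\langle v,x_i\rangle\le\sqrt s\,\|v\|$. Its two terms are orthogonal, and (T1) gives
$$\|v\|^2\le z+\beta+o(1),\qquad\langle v,x_i\rangle=z-\sum_{j\in J\setminus\{i\}}H_{ij}\big(\langle x_i,x_j\rangle-H_{ij}\big)=z+\beta+o(1).$$
It follows that
$$z+\beta\le s+o(1).\tag{11}$$

If $z\le s^2$, then (10) gives $z^2+\beta\le s^2+o(1)$. Otherwise $s^2<z\le s+o(1)$, and (11) gives $z^2+\beta\le z^2-z+s+o(1)$. The convex function $z^2-z+s$ equals $s^2$ at $z=s$. At $z=s^2$ it equals
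$$s^2+s(s-1)(s^2+s-1)\le s^2.$$
So $z^2+\beta\le s^2+o(1)$ in both cases.

By Lemma 9(a), $|A_{ij}-H_{ij}|\le2\delta$ for $j\in J$. Row $i$ of $A^\eta$ therefore has Euclidean norm at most $s+2\delta\sqrt L+o(1)\le s+\gamma$. Its $\ell_k$ norm is no larger, and the rows of the other indices that are not good vanish. Thus $F(A^\eta)\le n(s+\gamma)^k$. Apply Lemma 9(c) and let $\gamma\to0$. □

### C.2 Proof of the Upper Bound in Theorem 2

Assume the conclusion of Lemma 7(b) with $R=R_0$, so that $A_{ii}\le a^2+3\gamma$ for all $i$. Lemma 8 gives $\bar A$ with spectrum in $[0,1+\gamma]$ and $\|A^\eta-\bar A\|_3^3\le\gamma n$. By (8),
$$F(A^\eta)\le F(\bar A)+O(\gamma^{1/3}n).$$

At most $\sqrt\gamma\,n$ indices have $\bar A_{ii}>a^2+3\gamma+\gamma^{1/6}$. Set their rows and columns to zero. The spectrum stays in $[0,1+\gamma]$, and $F$ changes by $O(\sqrt\gamma\,n)$, since every row has bounded norm.

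Multiplying by a factor $1-O(\gamma^{1/6})$ now gives a matrix feasible for $\Lambda(a^2)$, and changes $F$ by $O(\gamma^{1/6}n)$. Hence
$$F(A^\eta)\le n\big(\Lambda(a^2)+O(\gamma^{1/6})\big).$$
Apply Lemma 9(c) and let $\gamma\to0$. □

### C.3 Proofs of the Lemmas

*Proof of Lemma 7.* Let $X$ be typical and put $\varepsilon=\gamma/2$. We first show that a sufficiently correlated unit vector $v$ leads to isolation.

For (a), suppose $u_i\ge r+\varepsilon$. The adversary knows the set $J=\{j\ne i:|u_j|>\varepsilon\}$, which has at most $2/\varepsilon^2$ elements by (3). It projects $v$ onto the orthogonal complement of $\{x_j:j\in J\}$. This zeroes $u_j$ for $j\in J$ and, by (T1), changes every other $u_j$ by $o(1)$. Afterwards $u_{(t)}\le\varepsilon+o(1)$, while $c^2(u_i-r)\ge c^2\varepsilon-o(1)$. So (1) holds.

For (b), suppose $u_i\ge a+\varepsilon$. If (1) fails, then $t-1$ other records have $u_j\ge c^2(a-r+\varepsilon)$. By (3),
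$$(a+\varepsilon)^2+(t-1)c^4(a-r+\varepsilon)^2\le1+o(1).$$
This contradicts (2) when $t$ is fixed, and it is also impossible when $t\to\infty$.

Now let the adversary sample $R$ replicas from the posterior given $Z$ alone. It picks $R$ of the permitted vectors at random, and then picks a uniform unit vector $v$ in their span.

Suppose the conclusion fails for $i$. The adversary picks an offending tuple with probability at least $((R+1)n)^{-R}$. Given this, $v$ is within $\varepsilon$ of the normalized projection of $x_i$ with probability bounded below by a positive function of $R$ and $\varepsilon$. It then isolates $x_i$, as shown above.

The probability that $X$ is typical and the conclusion fails for $i$ is therefore at most $d^{O(1)}\cdot d^{-\omega(1)}$. Sum over $i$. □

*Proof of Lemma 8.* Fix a small $\zeta>0$, and let $j^*=\lceil1/\zeta\rceil$. We define thresholds $\zeta=\tau_0>\tau_1>\dots>\tau_{j^*}$, independently of $A$ and $m$.

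Given $\tau=\tau_j$, choose polynomials $p_-$ and $p_+$ such that, for $|\lambda|\le9/\tau$,
$$|p_-(\lambda)^2-(-\lambda)_+|\le\zeta\tau,\qquad|p_+(\lambda)^2-(\lambda-b)_+|\le\zeta\tau.$$
There is a constant $D_j$ with the following property. If a symmetric $M$ has at most $9/\tau^2$ nonzero entries per row, then each of $p_-(M)$, $p_+(M)$ and $p_-(M)^2-p_+(M)^2$ has at most $D_j$ nonzero entries per row. Set
$$\tau_{j+1}=\min\{\tau_j/2,\sqrt{\zeta/D_j}\}.$$
Take any $\eta\le\tau_{j^*}$, and let $L$ exceed $9/\eta^2+2$ and all the $D_j$.

By (9) and pigeonhole, for some $j<j^*$ the entries of $A$ with absolute value in $(\tau_{j+1},\tau_j]$ have squares summing to at most $9\zeta m$. Fix this $j$, and put $M=A^{\tau_j}$ and $Q_\pm=p_\pm(M)^2$. Absolute row sums give $\|M\|_{\rm op}\le9/\tau_j$.

Each $Q_\pm$ is a sum of matrices $vv^{\mathsf T}$, where $v$ runs over the columns of $p_\pm(M)$. These columns have at most $L$ nonzero entries, so the hypothesis on $A$ gives
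$$\operatorname{tr}(AQ_-)\ge0,\qquad\operatorname{tr}((bI-A)Q_+)\ge0.$$
Let $\bar A$ be $M$ with its eigenvalues clipped to $[0,b]$. Summing over the eigenvalues $\lambda$ of $M$,
$$\begin{aligned}\|M-\bar A\|_{\rm F}^2&=\sum_\lambda\big[(-\lambda)(-\lambda)_++(\lambda-b)(\lambda-b)_+\big]\\&\le-\operatorname{tr}(MQ_-)+\operatorname{tr}((M-bI)Q_+)+21\zeta m\\&\le\operatorname{tr}\big((A-M)(Q_--Q_+)\big)+21\zeta m.\end{aligned}$$

On the support of $Q_--Q_+$, the entries of $A-M$ have squares summing to at most $9\zeta m+D_jm\tau_{j+1}^2\le10\zeta m$. Moreover,
$$\|Q_--Q_+\|_{\rm F}\le\|M\|_{\rm F}+2\sqrt m\le5\sqrt m.$$
By Cauchy–Schwarz, $\|M-\bar A\|_{\rm F}^2=O(\sqrt\zeta\,m)$. The entries of $M-\bar A$ are bounded by $6$, so also $\|M-\bar A\|_3^3=O(\sqrt\zeta\,m)$.

Finally, (9) gives $\|A^\eta-M\|_3^3\le9\zeta m$. The lemma follows on taking $\zeta$ small in terms of $\gamma$. □

*Proof of Lemma 9.* Write $\Pi_T$ for the projection onto the span of $T$. Let
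$$e(R)=\frac1n\sum_i\mathbb E\max_T\|\Pi_Tx_i\|^2,$$
where $T$ ranges over sets of at most $R$ records of $Y^1,\dots,Y^R$. This function is nondecreasing and takes values in $[0,1]$. Hence some power $R$ of $L$, with $R\le R_0:=L^{\lceil\delta^{-3}\rceil}$, satisfies
$$e(LR)-e(R)\le\delta^3.$$
Let $T_i$ attain the maximum for $x_i$ at this $R$, breaking ties in a fixed order.

Take one more replica $X'$. Call $i$ *good* if $X$ is typical and
$$\|\Pi_Tx_i\|^2\le\|\Pi_{T_i}x_i\|^2+\delta^2$$
for every set $T$ of at most $LR$ records of $Y^1,\dots,Y^R,X'$. Since $R+1\le LR$, Markov's inequality shows that the expected fraction of indices that are not good is at most $\delta+o(1)$. For good $i$ and any such $T$ containing $T_i$, Pythagoras gives
$$\|\Pi_Tx_i-h_i\|\le\delta.\tag{12}$$
This proves (a).

For (b), let $(\alpha_j)$ be a unit vector supported on at most $L$ good indices. By (a) and (T1),
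$$\Big\|\sum_j\alpha_jh_j\Big\|\le\Big\|\sum_j\alpha_jx_j\Big\|+\delta\sqrt L\le1+\gamma/4+o(1)\le\sqrt{1+\gamma}.$$

For (c), exchange the roles of $X$ and $X'$ to define the good indices of $X'$, and $T_j'$, $h_j'$ and $A'$. Then $A'$ has the same law as $A$. Put $B_{ij}=\langle h_i,h_j'\rangle$. By (b), the joint Gram matrix
$$\Gamma=\begin{pmatrix}A&B\\B^{\mathsf T}&A'\end{pmatrix}$$
is $(L,2+2\gamma)$-bounded, and hence $(L,3)$-bounded.

Suppose $i$ is good for $X$ and $j$ is good for $X'$. Apply (12) to $x_i$ with $T=T_i\cup\{x_j'\}$, and to $x_j'$ with $T=T_i\cup T_j'$. This gives
$$|\langle x_i-h_i,x_j'\rangle|\le\delta,\qquad|\langle h_i,x_j'-h_j'\rangle|\le\delta.$$
So $|G_{ij}-B_{ij}|\le2\delta\le\eta$, and therefore $|G^\eta_{ij}-B^\eta_{ij}|\le2\eta$.

Suppose $X$ and $X'$ are typical. By (3) and (9), $G^\eta$ and $B^\eta$ have $O(n/\eta^2)$ nonzero entries. Good pairs thus contribute $O(\eta n)$ to $\|G^\eta-B^\eta\|_3^3$. Each index that is not good contributes at most $2$, by (3). The atypical case is negligible by Lemma 5. Now (8), Jensen's inequality and Lemma 6 give
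$$\sum_{k>\ell}w_kU_k\le\frac1n\,\mathbb EF(B^\eta)+O(\gamma^{1/3})+o(1).\tag{13}$$

Apply Lemma 8 to $\Gamma$, obtaining $\bar\Gamma\succeq0$. By the Schur product theorem, the matrix $(\kappa(\bar\Gamma_{ij}))$ is positive semidefinite. Evaluate its quadratic form on the vector that is $+1$ on the first block and $-1$ on the second, and use (8) to return to $\Gamma^\eta$. We obtain
$$2F(B^\eta)\le F(A^\eta)+F((A')^\eta)+O(\gamma^{1/3}n).$$
Taking expectations and substituting in (13) proves (c). □

## D Evaluating the Optimum

*Proof of Corollary 3.* For part 1, use the $2\times2$ matrix with diagonal entries $r^2$ and off-diagonal entries $\min\{r^2,1-r^2\}$.

Any $H$ feasible for $\Lambda(s)$ has $|H_{ij}|\le s$ and $\sum_jH_{ij}^2\le H_{ii}\le s$. Hence $\sum_j|H_{ij}|^k\le s^{k-1}$, and
$$\Lambda(s)\le\kappa(s)/s.\tag{14}$$
For $s=1/m$, the $m\times m$ matrix with all entries $1/m$ gives equality. This proves part 2.

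For part 3, equation (2) shows that $a^2\to1/t$ as $c\downarrow1$, so (14) gives the upper bound. For the lower bound, by (6) it suffices to show that averaging groups of size $t$ is private for every $c>1$.

By (7) and a union bound, except with probability $2^{-\Omega(d)}$, every $u_j$ is within $\varepsilon$ of $\langle v,y_j\rangle$. The $y_j$ in a group coincide, so $u_{(t)}\ge u_i-2\varepsilon$ for every record in a full group. Isolation would then require
$$(c^2-1)(1-u_i)<2\varepsilon.$$
For small $\varepsilon$ this contradicts $u_i\le t^{-1/2}+2\varepsilon$. Leftover records are covered by Appendix B.2.

For part 4, a row of $H$ with diagonal entry $z$ has off-diagonal squares summing to at most $z-z^2$. It therefore contributes at most
$$\psi(z)=\kappa(z)+\kappa(1)(z-z^2)^{3/2}.$$
The continuous function $\psi$ satisfies $\psi(z)\le\kappa(1)z$ and $\psi(1)=\kappa(1)$, and it is increasing near $1$. So for large $c$,
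$$\kappa(r^2)\le V(c,t)\le\psi(a^2).$$
Equation (2) gives $a-r\le\sqrt2\,c^{-3}$, so $1-a^2=(1-O(1/c))(1-r^2)$. By convexity of $\kappa$,
$$\kappa(1)-\kappa(a^2)\ge(1-O(1/c))\big(\kappa(1)-\kappa(r^2)\big).$$
The second term of $\psi(a^2)$ is at most $\kappa(1)(1-r^2)^{3/2}$, which is $O(1/c)\,(\kappa(1)-\kappa(r^2))$. □

*Proof of Remark 1.* This is the tracing argument of [5, 12]. Let $M=\mathbb E[S_k\mid Z]$, so that $\|M\|\le n$ and $\mathbb E\|M\|^2\le n$. Let $x\sim\mathcal D$ be independent of $Z$. Resampling the $i$-th record and applying differential privacy gives
$$\mathbb E|\langle M,\Phi_k(x_i)\rangle|\le e^\varepsilon\,\mathbb E|\langle M,\Phi_k(x)\rangle|+\delta n\le e^\varepsilon\sqrt{n/N_k}+\delta n.$$
For $k\ge\ell$ this tends to zero. The claim follows from $U_k=\frac1n\sum_i\mathbb E\langle M,\Phi_k(x_i)\rangle$. □
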